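# Limits of Private Online Learning against an Adaptive Adversary: Committed and Uncommitted Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what adaptivity costs a differentially private online learner in the realizable setting. Li, Wang, and Ye (2025) improved the mistake bound for Littlestone classes against an adaptive adversary from $\tilde O(\sqrt T)$ to $O(\log T)$. They overcame two obstacles: the examples may react to past outputs, and the target may be chosen in hindsight. We show that, outside total binary classes, each obstacle has its own polynomial price, even for classes that are easy against an oblivious adversary.

Our first example is prediction with expert advice when a third of the experts are perfect. If these experts are fixed in advance, $O(\log T/\varepsilon)$ mistakes suffice on adaptively chosen examples. If they are determined in hindsight, the optimal bound is $\Theta(\min\{T,\sqrt{T\log(1/\delta)}/\varepsilon\})$, even for improper learners. We then construct partial classes of Littlestone dimension one whose optimal rates against the two adversaries are any prescribed ordered pair of regular rates between $\log T$ and $\sqrt T$. One of these classes admits a logarithmic mistake bound, yet every learner with $o(T)$ updates makes $\Omega(T)$ mistakes. The separations also hold for total multiclass classes of Littlestone dimension at most two.

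## 1 Introduction

A deployed model is often retrained on data from the people who use it. These data can be sensitive, and they can depend on the models released earlier. Private online learning addresses both issues: a learner publishes a hypothesis in each of $T$ rounds, and the whole interaction must satisfy differential privacy (DP).

For total binary classes, private PAC learning is possible exactly when the Littlestone dimension $d$ is finite (Alon et al., 2022). Golowich and Livni (2021) carried this over to the online model. Their learner makes $O_d(\log T)$ mistakes against an oblivious adversary. Running a fresh copy in every round gives $\tilde O_d(\sqrt T)$ mistakes against an adaptive one.

Li, Wang, and Ye (2025) removed this gap. They isolated two difficulties that an adaptive adversary creates. First, it learns about the learner's coins from the outputs, which they handled by updating lazily. Second, it need not fix the target concept in advance, which they handled by uniform convergence. Their algorithm uses a mistake-bounded learner as a black box and changes its hypothesis only $O_d(1)$ times.

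How general is this improvement? For partial concept classes, and for classes with infinitely many labels, finite Littlestone dimension does not guarantee private learnability (Moran et al., 2026). One could still hope that a logarithmic bound against oblivious adversaries always extends to adaptive ones. One could at least hope that the time at which the target is chosen does not matter. Both statements are true without privacy. We show that both fail under DP, and we determine the size of the failure.

### 1.1 Our Contributions

Call an adversary *committed* if it fixes the target before the game but chooses the examples adaptively. Write $M_{\rm ob}\le M_{\rm com}\le M_{\rm ad}$ for the optimal expected mistake bounds of $(\varepsilon,\delta)$-DP learners against oblivious, committed, and adaptive adversaries. Throughout, $T$ is sufficiently large, hidden constants are absolute, and
$$0<\varepsilon\le 0.1,\qquad \delta\le T^{-18},\qquad L=\ln(1/\delta).$$

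Our first result shows that the second difficulty alone can account for the whole gap between $\log T$ and $\sqrt T$. Let $\mathcal E$ be the partial class that describes prediction with binary expert advice when at least a third of the experts never err (Section 3.1).

**Theorem 1.1.** *The class $\mathcal E$ has Littlestone dimension one. For every $\delta\in[0,T^{-18}]$,*
$$M_{\rm com}(\mathcal E)=O\!\left(\frac{\log T}{\varepsilon}\right),\qquad M_{\rm ad}(\mathcal E)=\Theta\!\left(\min\left\{T,\frac{\sqrt{TL}}{\varepsilon}\right\}\right).$$

Under pure DP, commitment therefore decides whether $\mathcal E$ is learnable at all. The theorem also limits refinements for total binary classes. On a finite class $\mathcal H$, the halving algorithm makes at most $\log_2(|\mathcal H|/|V|)$ mistakes, where $V$ is the final version space. Against an adaptive adversary, no private guarantee of the form $F(|\mathcal H|/|V|)\cdot o(\sqrt T)$ holds uniformly over finite classes, for any function $F$.

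Our second result shows that the two prices can be set independently. Call $r:\mathbb N\to[1,\infty)$ *admissible* if $r(1)=1$, $r$ is nondecreasing, and $r(k)/\sqrt k$ is nonincreasing.

**Theorem 1.2.** *For all admissible $f\le g$, there is a partial class $\mathcal H_{f,g}$ of Littlestone dimension one such that, whenever $L/\varepsilon^2\le\sqrt T$,*
$$M_{\rm ob}=O\!\left(\frac L\varepsilon\right),\qquad M_{\rm com}=\Theta\!\left(\frac{L+f(T)\sqrt L}{\varepsilon}\right),\qquad M_{\rm ad}=\Theta\!\left(\frac{L+g(T)\sqrt L}{\varepsilon}\right).$$

The class does not depend on $T$, $\varepsilon$, or $\delta$. In particular, every pair of exponents $0\le a\le b\le 1/2$ occurs, by taking $f(k)=k^a$ and $g(k)=k^b$. No larger exponent can occur for a class with this oblivious bound at all privacy levels, because the fresh-copy reduction applies to it.

Our third result concerns lazy updates. A *switch* is a round $t$ with $h_t\ne h_{t-1}$.

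**Theorem 1.3.** *Suppose $g$ is unbounded. For every $(\varepsilon,\delta)$-DP learner for $\mathcal H_{f,g}$, some adaptive adversary makes the expected number of mistakes plus switches at least $T/3$. If $f$ is unbounded, the adversary can be committed.*

For $f(k)=g(k)=\sqrt{1+\ln k}$, the bound $O(L/\varepsilon)$ of Li, Wang, and Ye is attainable against adaptive adversaries. However, a learner with $o(T)$ switches cannot even attain $o(T)$ mistakes.

By their theorem, no fixed total binary class exhibits these separations. Total multiclass classes do.

**Corollary 1.4.** *For $\delta>0$, Theorems 1.1–1.3 hold for total multiclass classes with countably many labels and Littlestone dimension at most two, with $O(L/\varepsilon)$ in place of $O(\log T/\varepsilon)$ in Theorem 1.1.*

### 1.2 Related Work

Lyu (2025) obtained a mistake bound polynomial in $d$ against oblivious adversaries. Lower bounds that are logarithmic or sublogarithmic in $T$ appear in Cohen et al. (2024) and Sanyal (2026). Partial concept classes were developed by Alon et al. (2021). The hard classes of Moran et al. (2026) are not privately learnable even from i.i.d. data, whereas ours are easy for oblivious inputs.

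The closest lower bounds concern private prediction from experts. Asi et al. (2023) proved linear regret against adaptive adversaries for $\varepsilon=\tilde O(1/\sqrt T)$. Li and Ye (2026) deduced an $\Omega(\min\{T,\sqrt T/(\varepsilon\log T)\})$ bound with a perfect expert. In that problem the algorithm names an expert, and the adversary penalizes the experts already named. This attack does not apply to a learner that publishes an arbitrary function of all the advice. Theorem 1.1 covers such learners and has the exact rate, although it uses more experts and a smaller $\delta$. Bun et al. (2026) separate oblivious and adaptive *definitions of privacy* under continual observation. We keep the privacy definition fixed.

Our lower bounds build on fingerprinting (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015). We use Tardos's arcsine distribution, padded with constant columns as in Peter et al. (2024). The use of group privacy to gain a factor $\sqrt{\log(1/\delta)}$ follows Steinke and Ullman (2016). Our reduction to one coordinate resembles the direct sum argument of Bar-Yossef et al. (2004). Attacks on classifiers through concentration of measure are familiar from adversarial robustness (Mahloujifar et al., 2019). The averaging step in our last learner is a variant of FriendlyCore (Tsfadia et al., 2022).

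## 2 Preliminaries

### 2.1 Online Learning

A *partial class* is a set $\mathcal H\subseteq\{0,1,\star\}^{\mathcal X}$, where $\star$ means undefined. A sequence of examples $(x_t,y_t)\in\mathcal X\times\{0,1\}$ is *realizable* if some $h\in\mathcal H$ has $h(x_t)=y_t$ for all $t$. The Littlestone dimension is the largest depth of a complete binary tree, with nodes labeled by points, in which every root-to-leaf path is a realizable sequence. It is at most the mistake bound of any deterministic learner.

In round $t$, the learner publishes an arbitrary function $h_t:\mathcal X\to\{0,1\}$. The adversary chooses $(x_t,y_t)$ without seeing $h_t$. A mistake occurs if $h_t(x_t)\neq y_t$. The adversary may be randomized and computationally unbounded. It knows the learner's algorithm but not its coins. We distinguish three types.

- An **oblivious** adversary chooses a realizable sequence before the game.
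- A **committed** adversary chooses $h^\star\in\mathcal H$ before the game. After seeing $h_1,\dots,h_{t-1}$, it chooses an example with $h^\star(x_t)=y_t$.
- An **adaptive** adversary chooses each example after seeing $h_1,\dots,h_{t-1}$, subject only to the final sequence being realizable. This is the adversary of Li, Wang, and Ye.

### 2.2 Differential Privacy

We use the same privacy definition as Li, Wang, and Ye for all three types.

**Definition 2.1** (Jain et al., 2023). A tester interacts with the learner and supplies arbitrary examples. In one round of its choice it submits two examples, and the learner receives the one indexed by a hidden bit $b$. The tester's view consists of its coins and the published hypotheses. The learner is $(\varepsilon,\delta)$-DP if, for every tester and every event $E$,
$$\Pr[\text{view}\in E\mid b=0]\le e^\varepsilon\Pr[\text{view}\in E\mid b=1]+\delta .$$

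**Theorem 2.2** (see Dwork and Roth, 2014). *There is an $(\varepsilon,0)$-DP algorithm $\mathsf{AboveThreshold}$ that takes a threshold $\tau$, reads at most $T$ bits, and may halt after any of them. Let $\alpha=8\ln(2T/\beta)/\varepsilon$. With probability $1-\beta$, the running sum is at least $\tau-\alpha$ if it halts, and at most $\tau+\alpha$ whenever it continues.*

Information is measured in nats, and $d_H$ denotes Hamming distance. Other standard tools are listed in Appendix A.

## 3 The Price of an Uncommitted Target

In this section we define $\mathcal E$ and explain the lower bound. The proofs are in Appendices B and C.

### 3.1 Learning with Many Perfect Experts

Let $\mathcal X=\bigcup_{N\ge1}\{0,1\}^N$. A point $x\in\{0,1\}^N$ lists the advice of $N$ experts. To treat all $N$ at once, index experts by $\omega\in(0,1]$ and put $e_\omega(x)=x_{\lceil\omega N\rceil}$.

Let $V\subseteq(0,1]$ be a finite union of intervals $(a,b]$ with rational endpoints and total length at least $1/3$. Define $h_V(x)=y$ if $e_\omega(x)=y$ for all $\omega\in V$, and $h_V(x)=\star$ if these experts disagree. The class $\mathcal E$ consists of all such $h_V$.

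Against a committed adversary, the learner follows a random expert and replaces it when $\mathsf{AboveThreshold}$ detects its mistakes. Each draw is perfect with probability at least $1/3$. An adaptive adversary defeats this strategy by removing every drawn expert from $V$. The difficulty is to defeat hypotheses that do not visibly rely on any small set of experts.

### 3.2 Sampling Adversaries

All our lower bounds use the following template. For $\theta\in(0,1]$, let $\nu_\theta$ be the distribution on $[0,1]$ that returns a fair bit with probability $1-\theta$. With the remaining probability it returns $\sin^2\phi$, where $\phi$ is uniform on $[0,\pi/2]$.

> **Algorithm 1: Sampling adversary**
>
> **Parameters:** $N,\theta,n,q$.
>
> 1. Draw $p\sim\nu_\theta^{N}$. Given $p$, draw $z_1,\dots,z_n\in\{0,1\}^N$ with independent entries $z_{ij}\sim\mathrm{Ber}(p_j)$. Let $\Pi_0$ be empty.
> 2. For $t=1,\dots,T$:
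>    - Draw a uniform $i_t\in[n]$ and an independent $s_t\sim\mathrm{Ber}(q)$.
>    - Draw $u_t\in\{0,1\}^N$ from a distribution determined by $(\Pi_{t-1},i_t)$.
>    - If $s_t=0$, send $(u_t,0)$. If $s_t=1$, send an example drawn from a distribution determined by $(\Pi_{t-1},i_t,z_{i_t})$.
>    - Set $\Pi_t=(\Pi_{t-1},h_t,i_t,s_t,u_t)$, with $h_t$ restricted to $\{0,1\}^N$.

Every draw uses fresh coins. The *transcript* $\Pi_t$ takes finitely many values and omits the examples of rounds with $s_t=1$. The rules for round $t$ may refer to the joint law of $(z_i,\Pi_{t-1})$, since the learner and the earlier rules determine this law. On inputs of probability zero, the rules are fixed arbitrarily.

The key fact is an information-theoretic form of the fingerprinting lemma. It bounds the information about $p$ by the information about individual samples that remains when $p$ is known.

**Lemma 3.1.** *Let $p,z_1,\dots,z_n$ be as in Step 1. Let $U$ be a finite-valued randomized function of $(z_1,\dots,z_n)$. Then*
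$$I(p;U)\le\frac{264\,n}{\theta}\sum_{i=1}^n I(z_i;U\mid p).$$

The constant does not depend on $N$, and the prior has atoms at $0$ and $1$. The atoms will supply the perfect experts. Privacy bounds each summand, which gives the following.

**Lemma 3.2.** *Run a sampling adversary against an $(\varepsilon,\delta)$-DP learner. Suppose that*
$$\max\{2,\ln T,\ln(4\theta N)\}\le\Lambda\le L/3\qquad\text{and}\qquad qT\le n\Lambda/(2\varepsilon).$$
*Then $I(p,z_i;\Pi_T)\le530\,n^2\Lambda/\theta$ for every $i$. If also $n=1$ and $\Lambda\ge\ln(4N)$, then $I(p,z_1;\Pi_T)\le2\Lambda$.*

### 3.3 Choosing the Target in Hindsight

Think of $z_i$ as the set of experts that are correct on an example. The lower bound has two ingredients.

**Erasing old information.** Before using $z_i$, the adversary changes a few coordinates so that the result is exactly uniform given the transcript. Marton's inequality bounds the number of changes. The changed experts may stop being perfect, so the final target depends on the interaction.

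**Bounding new information.** After this change, predicting the label better than chance requires $h_t$ to carry new information about $z_i$. The learner does not know which rounds have $s_t=1$, so it must supply this information in most rounds. That requires $\Omega(T)$ nats in total. Lemma 3.2 rules this out when $qT$ is a small multiple of $\sqrt{TL}/\varepsilon$.

## 4 Intermediate Rates and Lazy Updates

We now construct $\mathcal H_{f,g}$ and give matching bounds for it. The proofs are in Appendix D.

### 4.1 The Construction

For $w\in\{0,1\}^N$ and $R\le N/400$, define a point function with a gap:
$$b_w(x)=\begin{cases}1&\text{if } d_H(x,w)\le R,\\ 0&\text{if } d_H(x,w)\ge N/4,\\ \star&\text{otherwise.}\end{cases}$$

For each $k\ge1$, take two disjoint copies of the cube of dimension $N_k=\lceil400k\ln(3k)\rceil$. We call them the *components* of index $k$.

- The **full** component has radius $R=f(k)^2$ and carries all concepts $b_w$.
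- The **sparse** component has radius $R=g(k)^2$. It carries all concepts obtained from some $b_w$ by keeping its values on at most $k$ points and making it undefined on the rest of the component.

The domain of $\mathcal H_{f,g}$ is the disjoint union of the components and one extra point $x_\circ$. Each concept is $0$ outside its own component.

Call two points *friends* if they lie in the same component and are within distance $2R$. A learner can predict $0$ until the first positive example, and afterwards predict $1$ exactly on the friends of that example. It makes at most one mistake, so the Littlestone dimension is one.

### 4.2 Lower Bounds from Decoys

We instantiate Algorithm 1 with the *decoy rule*. The point $u_t$ is drawn from the conditional law of $z_{i_t}$ given $(\Pi_{t-1},i_t)$. When $s_t=1$, the example is $(z_{i_t},1)$.

Positive and negative examples then have the same law given the transcript. If the transcript carries little information, all decoys $u_t$ are far from the rounding $w$ of $p$, and $b_w$ labels the sequence.

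**Lemma 4.1.** *Let $N\ge400T\ln(3T)$, $R\le N/400$, and $\theta\le R/(100N)$. Suppose that, under the decoy rule, a learner satisfies $I(p,z_i;\Pi_T)\le K\le N/10^4$ for all $i$. Then an adversary that commits to some $b_w$ achieves the following.*

*(a) If $16/T\le q\le1/2$ and $K\le\frac T2\ln(1/q)$, the expected number of mistakes is at least $qT/200$.*

*(b) If $q=1/2$, the expected number of mistakes plus switches is at least $T/3$.*

This adversary uses at most $T$ distinct points. It is therefore a legal adaptive adversary on a sparse component of index $k\ge T$. A committed adversary on that component must choose its points in advance.

### 4.3 A Matching Learner

For a point $x$ in a component of dimension $N$, write $\bar x=(2x-\mathbf 1)/\sqrt N$. Put $\eta=2\sqrt{R/N}$. We assign two parameters to each component: the number $J\in\{1,T\}$ of noise vectors drawn, and a bound $Q$ on the number of points on which the noise must be small. Define
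$$\kappa^2=\sup_{\text{components}}\eta^2J\ln(2TQ).$$

> **Algorithm 2: Learner for $\mathcal H_{f,g}$**
>
> 1. Set $\varepsilon_0=\varepsilon/3$, $n=\lceil600(L+\kappa\sqrt L)/\varepsilon_0\rceil$, and $\alpha=8\ln(2T^2)/\varepsilon_0$.
> 2. Publish the zero function and feed the labels to $\mathsf{AboveThreshold}$, with parameter $\varepsilon_0$ and threshold $n+\alpha$, until it halts. Ignore all later examples.
> 3. Let $v_1,\dots,v_n$ be the first $n$ positive points received. If there are fewer, pad with a symbol that has no friends.
> 4. Let $F_i$ be the number of $j$ such that $v_j$ is a friend of $v_i$. Set $a_i=\max\{0,3F_i/n-2\}$ and $W=\sum_ia_i$.
> 5. If $W=0$ or $W+\mathrm{Lap}(4/\varepsilon_0)<3n/4$, publish the zero function forever.
> 6. Otherwise, let $C$ be the component containing the points of positive weight, and let $c=\sum_ia_i\bar v_i/W$. Using the parameters of $C$, set $\sigma^{-2}=200\ln(2TQ)$.
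> 7. In each remaining round, publish $h_t(x)=\mathbb I[x\in C\text{ and }\langle c+\xi_t,\bar x\rangle>3/4]$. The vector $\xi_t\sim\mathcal N(0,\sigma^2I)$ is drawn once if $J=1$, and afresh in each round if $J=T$.

**Lemma 4.2.** *For $\delta>0$ and $\kappa<\infty$, Algorithm 2 is $(\varepsilon,\delta)$-DP. It makes $O((L+\kappa\sqrt L)/\varepsilon)$ mistakes in expectation, provided every component is assigned a pair $(J,Q)$ allowed by the following table.*

| $(J,Q)$ | Allowed for |
|---|---|
| $(1,2^N)$ or $(T,T)$ | any adversary |
| $(1,k)$ | a committed adversary, on a sparse component of index $k$ |
| $(1,T)$ | an oblivious adversary |

On small components, one noise vector works for the whole cube. On large components, fresh noise is cheaper. The two costs meet at $k=T$, which produces the terms $f(T)$ and $g(T)$ in Theorem 1.2.

## 5 Discussion and Future Work

The logarithmic bound of Li, Wang, and Ye does not follow from online learnability together with private learnability on oblivious inputs. Reacting to outputs and postponing the target are separate resources for the adversary, and either can force any polynomial rate up to $\sqrt T$. We close with three questions.

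**Characterization.** Which partial classes admit $O(\log T)$ mistakes against adaptive adversaries? By Theorem 1.3, the answer changes if the learner must be lazy.

**Agnostic learning.** Does fixing the comparator in advance change the optimal dependence of the regret on $\varepsilon$?

**Efficient adversaries.** Our adversaries compute posterior distributions. We do not know whether the separations persist for polynomial-time adversaries.

## A Additional Preliminaries

### A.1 Inequalities

Write $\mathrm{kl}(a\|b)$ for the KL divergence between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$. We use two lower bounds:
$$\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2,\tag{1}$$
$$\mathrm{kl}(a\|b)\ge\frac14\min\left\{\frac{(a-b)^2}{b(1-b)},\,|a-b|\right\}.\tag{2}$$
The first holds because binary entropy is at most $\ln2$. For the second, write $\mathrm{kl}(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds$, and note that $s(1-s)\le b(1-b)+|a-b|$ on the range of integration.

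**Lemma A.1** (Marton, 1986). *Every distribution $P$ on $\{0,1\}^N$ has a coupling with the uniform distribution whose expected Hamming distance is at most $\sqrt{N\,\mathrm{KL}(P\|\mathrm{unif})/2}$.*

**Lemma A.2** (Markov's inequality for polynomials). *If a polynomial $F$ of degree at most $n$ maps $[0,1]$ into an interval of length $\Delta$, then $|F'|\le n^2\Delta$ on $[0,1]$.*

### A.2 Other Tools for Privacy

We use the following facts from Dwork and Roth (2014).

- Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a statistic of sensitivity $\Delta$ is $(\varepsilon,0)$-DP.
- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\varepsilon<1$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$.
- An adaptive composition of $T$ steps, each $(\varepsilon',0)$-DP, is $(\varepsilon'\sqrt{2TL}+T\varepsilon'(e^{\varepsilon'}-1),\delta)$-DP.

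Appendix E uses two further tools, both also used by Li, Wang, and Ye. The first is an $(\varepsilon,\delta)$-DP histogram over an arbitrary domain whose error is always $O(L/\varepsilon)$. The second is that privacy parameters add when two mechanisms with adaptive inputs run concurrently (Henzinger et al., 2025).

## B Proofs for Section 3.2

### B.1 Proof of Lemma 3.1

We first take $N=1$. For each output $u$, let $F_u(p)=\Pr[U=u\mid p]$. This is a polynomial of degree at most $n$. We discard outputs with $F_u\equiv0$, so the remaining polynomials are positive on $(0,1)$. Let $A_u$ and $B_u$ be the minimum and maximum of $F_u$ on $[0,1]$, and let $\Delta_u=B_u-A_u$. We compare both sides of the lemma with $\sum_u\Delta_u^2/B_u$.

Let $m_u=\mathbb E F_u(p)$. Since $\mathbb E[(B_u-F_u)(F_u-A_u)]\ge0$, we have $\mathrm{Var}(F_u)\le(B_u-m_u)(m_u-A_u)$. Using $\ln x\le x-1$,
$$I(p;U)=\sum_u\mathbb E\left[F_u\ln\frac{F_u}{m_u}\right]\le\sum_u\frac{\mathrm{Var}(F_u)}{m_u}\le\sum_u\Delta_u\left(1-\frac{A_u}{m_u}\right)\le\sum_u\frac{\Delta_u^2}{B_u}.\tag{3}$$

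For the other side, let $p=\sin^2\phi\in(0,1)$ and $v=p(1-p)$. Define
$$\mu_u(p)=\frac1n\sum_i\Pr[z_i=1\mid U=u,p].$$
Only the continuous part of $\nu_\theta$ contributes to $I(z_i;U\mid p)$. By convexity of $\mathrm{kl}$,
$$\frac1n\sum_iI(z_i;U\mid p)\ge\frac{2\theta}{\pi}\sum_u\int_0^{\pi/2}F_u\,\mathrm{kl}(\mu_u\|p)\,d\phi.\tag{4}$$

Fix $u$ and drop the subscript. Differentiating the Bernoulli likelihood gives $F'(p)=nF\cdot(\mu-p)/v$. With $\dot F=dF/d\phi=2\sqrt v\,F'$, this becomes
$$|\mu-p|=\frac{\sqrt v\,|\dot F|}{2nF}.$$
Let $\Phi$ be the interval of angles for which $p\in[\frac1{4n^2},1-\frac1{4n^2}]$. On $\Phi$ we have $n\sqrt v\ge1/3$. Hence (2) gives
$$F\,\mathrm{kl}(\mu\|p)\ge\frac1{4n^2}\min\left\{\frac{\dot F^2}{4F},\frac{n\sqrt v\,|\dot F|}2\right\}\ge\frac1{24n^2}\min\left\{\frac{\dot F^2}B,|\dot F|\right\}.$$

By Lemma A.2, moving a maximizer or minimizer of $F$ to the nearest point of $[\frac1{4n^2},1-\frac1{4n^2}]$ changes its value by at most $\Delta/4$. Therefore $\int_\Phi|\dot F|\,d\phi\ge\Delta/2$. For $x\ge0$ and $\lambda\in[0,1]$, we have $\min\{x^2/B,x\}\ge\lambda x-\lambda^2B/4$. Taking $\lambda=\Delta/(2B)$ yields
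$$\int_\Phi\min\left\{\frac{\dot F^2}B,|\dot F|\right\}d\phi\ge\left(\frac14-\frac\pi{32}\right)\frac{\Delta^2}B\ge\frac{\Delta^2}{7B}.$$
So the right side of (4) is at least $\frac{\theta}{84\pi n^2}\sum_u\Delta_u^2/B_u$. Since $84\pi<264$, combining this with (3) proves the case $N=1$.

For general $N$, condition on all coordinates $p_{-j}$ other than $p_j$. Then $U$ is obtained from the column $(z_{1j},\dots,z_{nj})$ by a randomized map that does not depend on $p_j$. Thus
$$I(p;U)\le\sum_jI(p_j;U\mid p_{-j})\le\frac{264n}\theta\sum_{i,j}I(z_{ij};U\mid p)\le\frac{264n}\theta\sum_iI(z_i;U\mid p).$$
The first inequality uses the independence of the $p_j$. The last uses the independence of the entries of $z_i$ given $p$. ∎

### B.2 Proof of Lemma 3.2

Fix $i$ and the values of the other samples. Let $P_z$ be the law of $\Pi_T$ when $z_i=z$. Say that round $t$ *uses* sample $i$ if $i_t=i$ and $s_t=1$. The number of uses is binomial with mean at most $\Lambda/(2\varepsilon)$. By the Chernoff bound, it exceeds $m=\min\{T,\lfloor\Lambda/\varepsilon\rfloor\}$ with probability at most $e^{-\Lambda/(6\varepsilon)}\le e^{-\Lambda}$.

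Given $z$ and $z'$, let hybrid $j$ run the same rules with $z$ in the first $j$ uses and $z'$ in all later uses. Hybrid $0$ has law $P_{z'}$. Hybrid $m$ is within total variation distance $e^{-\Lambda}$ of $P_z$.

Hybrids $j-1$ and $j$ are the two sides of the game in Definition 2.1. The tester submits its two examples at the $j$-th use, or two equal examples in the last round if there is no such use. It can continue without knowing the hidden bit, because the transcript omits that example. The transcript is a function of its view. Since $m\le T\le e^\Lambda$ and $\delta\le e^{-3\Lambda}$, every event $E$ satisfies
$$P_z(E)\le e^\Lambda P_{z'}(E)+me^\Lambda\delta+e^{-\Lambda}\le e^\Lambda P_{z'}(E)+2e^{-\Lambda}.$$

Now condition on $p$, and average over the other samples and over $z'$. We keep the notation $P_z$ for the averaged law, and write $\bar P$ for the law of $\Pi_T$ given $p$. Then $P_z(E)\le e^\Lambda\bar P(E)+2e^{-\Lambda}$.

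Apply this to $E_z=\{\pi:P_z(\pi)>2e^\Lambda\bar P(\pi)\}$ to obtain $P_z(E_z)\le4e^{-\Lambda}$. On $E_z$ we use the trivial bound $P_z(\pi)/\bar P(\pi)\le1/\Pr[z_i=z\mid p]$. This gives
$$I(z_i;\Pi_T\mid p)\le\Lambda+\ln2+4e^{-\Lambda}H(z_i\mid p).$$
Coordinates with $p_j\in\{0,1\}$ contribute no entropy, so $H(z_i\mid p)\le\theta N\ln2$. The right side is therefore at most $\Lambda+2\ln2\le2\Lambda$. By Lemma 3.1,
$$I(p,z_i;\Pi_T)=I(p;\Pi_T)+I(z_i;\Pi_T\mid p)\le\frac{528n^2\Lambda}\theta+2\Lambda\le\frac{530n^2\Lambda}\theta .$$

If $n=1$, repeat the argument without conditioning on $p$, using $H(z_1)=N\ln2$. This gives $I(p,z_1;\Pi_T)=I(z_1;\Pi_T)\le2\Lambda$ when $\Lambda\ge\ln(4N)$. ∎

We will also use the following consequence of the chain rule. If $I(p,z_i;\Pi_T)\le K$, then
$$\sum_{t=1}^TI(z_i;h_t\mid\Pi_{t-1})\le K.\tag{5}$$

## C Proof of Theorem 1.1

**Dimension.** The point $(0,1)\in\{0,1\}^2$ can receive either label. A shattered tree of depth two would give four disjoint subsets of $(0,1]$, each of length at least $1/3$. So the dimension is one.

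**Upper bound against a committed adversary.** Draw independent uniform $\omega_1,\omega_2,\dots\in(0,1]$. In phase $j$, publish $e_{\omega_j}$ and feed its mistake indicators to a new instance of $\mathsf{AboveThreshold}$. Use threshold $\alpha+1$, where $\alpha=8\ln(2T^3)/\varepsilon$. The phase ends when the instance halts.

For privacy, fix the $\omega_j$ and the tester's coins. The phase endpoints then determine the view. Their probability is a product with one factor per phase. The hidden bit changes only one factor, by a ratio of at most $e^\varepsilon$.

With probability at least $1-1/T$, all instances are accurate. In that case each phase has at most $2\alpha+2$ mistakes, and a perfect expert is never replaced. The target $V$ is independent of the $\omega_j$, so the first $j$ with $\omega_j\in V$ has expectation at most $3$. The expected number of mistakes is at most $3(2\alpha+2)+1=O(\log T/\varepsilon)$.

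**Upper bound against an adaptive adversary.** The bound $T$ is trivial, so let $\delta>0$. We use the standard private exponential weights algorithm. Set $\lambda=\varepsilon/(8\sqrt{TL})$, and let $m_t(\omega)$ count the mistakes of $e_\omega$ before round $t$. In each round, publish $e_\omega$ for a fresh $\omega$ with density proportional to $e^{-\lambda m_t(\omega)}$.

Given the tester's coins and the earlier outputs, the two possible input prefixes differ in at most one example. Each draw is thus $(2\lambda,0)$-DP, and composition gives $(\varepsilon,\delta)$-DP.

Let $Z_t=\int_0^1e^{-\lambda m_t(\omega)}d\omega$. Let $\ell_t$ be the probability of a mistake in round $t$, given the past and $(x_t,y_t)$. Then $Z_{t+1}=Z_t\,(1-(1-e^{-\lambda})\ell_t)$. Since $Z_1=1$ and $Z_{T+1}\ge1/3$,
$$\sum_t\ell_t\le\frac{\ln3}{1-e^{-\lambda}}=O(\sqrt{TL}/\varepsilon).$$

**Lower bound: the adversary.** Fix an $(\varepsilon,\delta)$-DP learner, with $L=\infty$ if $\delta=0$. Set
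$$N=T^6,\quad\theta=\frac16,\quad\Lambda=\min\left\{\frac L3,\frac T{10^5}\right\},\quad n=\left\lfloor\sqrt{\frac T{10^5\Lambda}}\right\rfloor,\quad q=\min\left\{1,\frac{n\Lambda}{2\varepsilon T}\right\}.$$
Then $n\ge1$, $\Lambda\ge6\ln T$, and $qT=\Omega(\min\{T,\sqrt{TL}/\varepsilon\})$.

In Algorithm 1, let $u_t=\mathbf 0$. For each $i$ and each value of $\Pi_{t-1}$, fix a coupling as in Lemma A.1 between the conditional law of $z_i$ and the uniform distribution. In every round, draw $\tilde z_t$ from the coupling for $i_t$, conditioned on its first coordinate being $z_{i_t}$. Draw a fair bit $\tilde y_t$. Let $\tilde x_t=\tilde z_t$ if $\tilde y_t=1$, and $\tilde x_t=\mathbf 1-\tilde z_t$ otherwise. If $s_t=1$, send $(\tilde x_t,\tilde y_t)$. Expert $j$ is correct on this example exactly when $\tilde z_{tj}=1$.

By Lemma 3.2, $I(p,z_i;\Pi_T)\le3180n^2\Lambda\le T/8$ for every $i$.

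**Lower bound: mistakes.** Condition on $i_t=i$. Given $\Pi_{t-1}$, the pair $(\tilde x_t,\tilde y_t)$ is uniform on $\{0,1\}^N\times\{0,1\}$. If it were conditionally independent of $h_t$, the error probability would be exactly $1/2$. By data processing, its conditional mutual information with $h_t$ is at most $I(z_i;h_t\mid\Pi_{t-1})$. Pinsker's inequality gives
$$\Pr[h_t(\tilde x_t)\ne\tilde y_t\mid i_t=i]\ge\frac12-\sqrt{\frac{I(z_i;h_t\mid\Pi_{t-1})}2}.$$
By (5) and Jensen's inequality, the average of the right side over $t$ and $i$ is at least $1/4$. The bit $s_t$ is independent of $(h_t,\tilde x_t,\tilde y_t)$. So the expected number of mistakes is at least $qT/4$.

**Lower bound: realizability.** Each $p_j$ equals $1$ with probability $5/12$. By Hoeffding's inequality, at least $3N/8$ coordinates have $p_j=1$, except with probability $e^{-N/288}$. Such an expert is perfect unless some coupling changes its coordinate.

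The marginal law of $z_i$ is uniform. The expected KL divergence of its conditional law from uniform is therefore $I(z_i;\Pi_{t-1})\le T/8$. Lemma A.1 and Jensen's inequality give
$$\mathbb E\sum_td_H(z_{i_t},\tilde z_t)\le T\sqrt{NT}/4 .$$
This sum exceeds $N/24$ with probability at most $6T^{-3/2}$. Hence, with probability at least $1-1/T$, at least $3N/8-N/24=N/3$ experts are perfect, and the sequence is realizable.

The actual adversary follows this strategy until the next example would violate realizability. From then on it sends $(\mathbf 0,0)$. Its sequence is always realizable, and it forces at least $qT/4-1$ mistakes in expectation. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

Let $w_j=\mathbb I[p_j>1/2]$, so that $w$ is uniform on the cube. For $t\le T+1$, let $G_t$ be the event that both of the following hold:

- at most $R$ coordinates of $p$ lie outside $\{0,1\}$;
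- $d_H(u_{t'},w)\ge N/4$ for all $t'<t$.

The first condition implies $b_w(z_i)=1$ for all $i$. By Markov's inequality, it fails with probability at most $\theta N/R\le0.01$.

The points at distance less than $N/4$ from some $u_t$ form a set determined by $\Pi_T$. By Hoeffding's inequality, this set has density at most $Te^{-N/8}\le e^{-N/9}$. Compare the joint law of $(w,\Pi_T)$ with the product of its marginals. By data processing and (1), the set contains $w$ with probability at most $9(K+\ln2)/N\le0.01$. Thus $\Pr[G_t]\ge0.98$ for every $t\le T+1$.

The actual adversary commits to $b_w$. It follows the decoy rule until the next example would be inconsistent with $b_w$, and sends $(w,1)$ from then on. Couple this game with the unmodified game. On $G_t$, the two games agree through the publication of $h_t$, and also on the $t$-th example if $s_t=1$. All probabilities below refer to the unmodified game.

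**Part (a).** Let $M$ be the expected number of mistakes in the actual game, and suppose $M<qT/200$. Call round $t$ a *false positive* if $s_t=0$ and $h_t(u_t)=1$. Let $O_t$ be the event that fewer than $qT/16$ false positives occur before round $t$. This event is determined by $\Pi_{t-1}$. Define
$$a=\frac1T\sum_t\Pr[O_t,\ h_t(z_{i_t})=1],\qquad b=\frac1T\sum_t\Pr[O_t,\ h_t(u_t)=1].$$

Given $i_t=i$, the KL divergence between the laws of $(\Pi_{t-1},h_t,z_i)$ and $(\Pi_{t-1},h_t,u_t)$ is exactly $I(z_i;h_t\mid\Pi_{t-1})$. Data processing, convexity, and (5) give
$$\mathrm{kl}(a\|b)\le K/T\le\tfrac12\ln(1/q).\tag{6}$$

At most $qT/16+1\le qT/8$ false positives occur in rounds where $O_t$ holds. Since $s_t$ is independent of $(O_t,h_t,u_t)$, we get $(1-q)Tb\le qT/8$. Hence $b\le q/4$.

Next we bound $a$ from below. On $G_t\setminus O_t$, the actual game has at least $qT/16$ mistakes, so $\Pr[G_t\setminus O_t]\le16M/(qT)$. Since $s_t$ is independent of $(G_t,h_t,z_{i_t})$, we also have $q\sum_t\Pr[G_t,\ h_t(z_{i_t})=0]\le M$. Together these give
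$$1-a\le0.02+\frac{17M}{qT}\le\frac18 .$$
By (1), $\mathrm{kl}(a\|b)\ge\frac78\ln(4/q)-\ln2>\frac12\ln(1/q)$. This contradicts (6).

**Part (b).** Let $t\ge2$. Given $\Pi_{t-1}$, the label $y_t=s_t$ is a fair bit, and $x_t$ has the same law under both labels. The restriction of $h_{t-1}$ to the cube is part of $\Pi_{t-1}$, so $\Pr[h_{t-1}(x_t)\ne y_t]=1/2$. Whenever this event occurs, round $t$ contains a mistake or a switch. The two games agree on $G_{T+1}$. The expected total in the actual game is therefore at least $0.48(T-1)\ge T/3$. ∎

### D.2 Proof of Lemma 4.2

**Sensitivity.** Consider two lists in Step 3 that differ in one entry, and mark the quantities of the second list with primes. All weights lie in $[0,1]$, and each shared entry changes its weight by at most $3/n$. Thus $|W-W'|\le4$.

A point of positive weight in either list has more than $2n/3-1$ friends among the $n-1$ shared entries. Any two such points therefore have a common friend. They lie in the same component, at Hamming distance at most $4R$, so their embeddings are within distance $2\eta$. In particular, Step 6 is well defined. If $W,W'>0$, both lists give the same component, and
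$$W\|c-c'\|=\Big\|\sum_ia_i(\bar v_i-c')-\sum_ia_i'(\bar v_i'-c')\Big\|\le(3+2)\cdot2\eta=10\eta.\tag{7}$$

**Privacy.** We first consider Steps 4–7 as a function of the list. Suppose $W<n/2$. Then the first list passes the test with probability at most $\frac12e^{-n\varepsilon_0/16}\le\delta/2$, and the second with probability at most $e^{\varepsilon_0}\delta/2\le\delta$. The two output laws are within total variation distance $\delta$.

Suppose instead that $W\ge n/2$. Then $W'>0$, and the test is $(\varepsilon_0,0)$-DP. By (7), the vector consisting of $J$ copies of $c$ moves by at most $20\eta\sqrt J/n$. The choice of $n$ ensures
$$\sigma\ge\frac{20\eta\sqrt J}n\cdot\frac{2\sqrt L}{\varepsilon_0},$$
so the noisy vectors are $(\varepsilon_0,\delta)$-DP. Hence Steps 4–7 are $(2\varepsilon_0,\delta)$-DP. They do not depend on the order of the list.

Now fix the tester's coins. During Step 2 the published hypothesis is constant, so the two possible inputs are prefixes of fixed sequences that differ in at most one example. The halting time is $(\varepsilon_0,0)$-DP. For each halting time, the two lists differ, as multisets, by at most one replacement. Later examples are ignored. By basic composition, the view is $(\varepsilon,\delta)$-DP.

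**Utility.** With probability at least $1-1/T$, $\mathsf{AboveThreshold}$ is accurate. Then Step 2 has at most $n+2\alpha+1$ mistakes, and at least $n$ positive points have been received if it ends. These points lie within distance $R$ of the center $w$ of any concept that realizes the final sequence. Hence $W=n$ and $\|c-\bar w\|\le\eta\le0.1$. The test passes with probability at least $1-\delta$.

Positive points satisfy $\langle\bar w,\bar x\rangle\ge0.995$, and negative points in $C$ satisfy $\langle\bar w,\bar x\rangle\le1/2$. Points outside $C$ are classified correctly. A mistake in Step 7 therefore requires $|\langle\xi_t,\bar x_t\rangle|>0.1$. For a point independent of the noise, this has probability at most $2e^{-1/(200\sigma^2)}=1/(TQ)$.

We finish with a union bound, taken over a set that depends on $(J,Q)$:

- for $(1,2^N)$, the whole cube;
- for $(T,T)$, the $T$ rounds, since $x_t$ is independent of the fresh vector $\xi_t$;
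- for $(1,k)$, the at most $k$ points of $C$ on which the committed target is defined;
- for $(1,T)$, the points of the oblivious sequence.

In each case, Step 7 has no mistakes with probability at least $1-1/T$. The failure events add $O(1)$ to the expectation. ∎

### D.3 Proof of Theorem 1.2

**Upper bounds.** On a component of index $k$ with $R=r(k)^2$, where $r\in\{f,g\}$, we have
$$\eta^2\le\frac{r(k)^2}{100k\ln(3k)}\le\frac1{100\ln(3k)}.$$
The quantity $\eta^2J\ln(2TQ)$ is then bounded as follows.

- For $(1,T)$ and $(1,k)$, it is $O(\ln T)$.
- For $(1,2^N)$ with $k\le T$, it is at most $4R+\ln(2T)=O(r(T)^2+\ln T)$.
- For $(T,T)$ with $k>T$, it is at most $r(k)^2T/(50k)\le r(T)^2$, by admissibility.

Against an oblivious adversary, use $(1,T)$ everywhere, so that $\kappa=O(\sqrt{\ln T})$. Against an adaptive adversary, use $(1,2^N)$ for $k\le T$ and $(T,T)$ for $k>T$, so that $\kappa=O(g(T)+\sqrt{\ln T})$. Against a committed adversary, keep this choice on full components and use $(1,k)$ on sparse ones, so that $\kappa=O(f(T)+\sqrt{\ln T})$. Since $\ln T\le L$, Lemma 4.2 gives all three bounds. This part does not need $L/\varepsilon^2\le\sqrt T$.

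**Lower bounds.** Let $r\in\{f,g\}$, and consider the corresponding component of index $T$. It has $R=r(T)^2\le T$ and $N=N_T\le500T\ln T$. Run the decoy rule with
$$\theta=\frac R{100N},\qquad\Lambda=\frac L3,\qquad n=\max\left\{1,\left\lfloor\frac{r(T)}{10^5\sqrt\Lambda}\right\rfloor\right\},\qquad q=\frac{n\Lambda}{2\varepsilon T}.$$
The assumption $L/\varepsilon^2\le\sqrt T$ gives $q\le T^{-1/4}$. Also $qT\ge\Lambda/(2\varepsilon)\ge16$ and $\Lambda\ge6\ln T\ge\ln(4N)$.

Lemma 3.2 bounds $I(p,z_i;\Pi_T)$ by $2\Lambda\le\sqrt T$ if $n=1$, and by $53000\,n^2\Lambda N/R$ if $n\ge2$. Both are at most $K=N/10^4$. Moreover, $K\le\frac18T\ln T\le\frac T2\ln(1/q)$. By Lemma 4.1(a), the expected number of mistakes is at least
$$\frac{n\Lambda}{400\varepsilon}=\Omega\!\left(\frac{L+r(T)\sqrt L}\varepsilon\right).$$
On the full component, where $r=f$, the adversary is committed. On the sparse component, where $r=g$, its sequence is realized by the restriction of $b_w$ to the at most $T$ points it uses. ∎

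### D.4 Proof of Theorem 1.3

Let $r\in\{f,g\}$ be unbounded, and choose $k\ge T$ with $r(k)\ge T^2$. The corresponding component has $N=N_k$ and $R\ge T^4$. Run the decoy rule with
$$\theta=\frac{T^4}{100N},\qquad n=T,\qquad q=\frac12,\qquad\Lambda=6\ln T.$$
Although $N$ can be arbitrarily large, we have $4\theta N\le T^4$, so Lemma 3.2 applies. It gives
$$I(p,z_i;\Pi_T)\le\frac{53000\,\Lambda N}{T^2}\le\frac N{10^4}.$$
The claim follows from Lemma 4.1(b). As in Appendix D.3, the adversary is adaptive on the sparse component and committed on the full one. ∎

## E Proof of Corollary 1.4

We use the standard construction that gives each concept its own label (see Pabbaraju, 2024; Moran et al., 2026). Let $\mathcal H$ be $\mathcal E$ or $\mathcal H_{f,g}$. It is countable, and some point $x_\circ$ is labeled $0$ by every concept. For each $h\in\mathcal H$, replace every $\star$ by a new label, called the *name* of $h$. Let $\bar{\mathcal H}$ be the resulting total class.

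An example labeled by a name identifies the target. Before the first such example, the non-private learner for $\mathcal H$ makes at most one mistake. Hence $\bar{\mathcal H}$ has Littlestone dimension at most two.

A learner for $\bar{\mathcal H}$ becomes a learner for $\mathcal H$ if we replace predicted names by $0$. This preserves privacy, and it increases neither mistakes nor switches on sequences with binary labels. So all lower bounds transfer.

For the upper bounds, run the learner for $\mathcal H$ with parameters $(\varepsilon/2,\delta/2)$, replacing each named example by $(x_\circ,0)$. Concurrently, count the named examples using $\mathsf{AboveThreshold}$ with parameter $\varepsilon/4$ and threshold $C_0L/\varepsilon$, for a large constant $C_0$. Publish the first learner's hypotheses until this instance halts. Then apply an $(\varepsilon/4,\delta/2)$-DP histogram to the names received, and publish the concept with the largest noisy count from then on.

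The procedure that handles names is $(\varepsilon/2,\delta/2)$-DP with adaptive inputs, by the halting-time argument of Appendix D.2. Concurrent composition gives $(\varepsilon,\delta)$-DP overall.

On a realizable sequence, only the target's name appears. With probability at least $1-1/T$, at most $O(L/\varepsilon)$ named examples occur before the instance halts or the game ends, and the histogram, if run, identifies the target. The learner for $\mathcal H$ faces an adversary of the same type as the original one. Each upper bound therefore grows by at most a constant factor and an additive $O(L/\varepsilon)$. ∎
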